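# Topology Inference under Partial Observability for Arbitrary Reversible Network Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some nodes of a network are monitored, the hidden nodes create dependencies that resemble edges. For the symmetric vector autoregression (VAR) model, Chen, Wang, and Shen removed this effect by subtracting the lag-three covariance from the lag-one covariance. We show that linearity is not needed. In a stationary reversible network with synchronous, conditionally independent updates, four consecutive samples of two nodes have a law that determines whether the nodes are adjacent. The update rules and the hidden network are unknown, and no faithfulness assumption is made. For finite alphabets, the observed graph is recovered from one trajectory whose length is logarithmic in the number of observed nodes and does not depend on the mixing time. For binary observed nodes, our estimator attains the minimax sample complexity of the fully observed problem up to a universal constant. It also estimates each coupling $J$ with asymptotic error at most $J^2$. Finally, we prove that this order cannot be improved, even with infinitely many samples.

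## 1 Introduction

Topology inference asks which nodes of a network act directly on each other, given the signals they produce. In large networks most nodes cannot be monitored. The task is then to recover the subgraph of the observed nodes despite the influence of the hidden ones [2].

For linear dynamics, much is known. The Granger, one-lag, and residual estimators are consistent on large Erdős–Rényi graphs [3]. Chen, Wang, and Shen [1] found that, for a symmetric combination matrix $\mathbf A$, the lag covariances satisfy $\mathbf R_1-\mathbf R_3=\mu^2\mathbf A$, where $\mu^2$ is the noise variance. This identity holds entry by entry, so hidden nodes do not affect it. It has since been used for feature design [4] and for spatially correlated noise [5]. Finite-sample guarantees for partially observed symmetric linear systems are given in [6].

However, many networks of interest, such as neural and opinion networks, are nonlinear. The nonlinear Granger estimator of [7] is proved consistent only under full observability. Inference for the synchronous kinetic Ising model with hidden spins has relied on mean-field and message-passing approximations [8, 9]. General causal discovery methods assume faithfulness and may leave it undecided whether a link is direct or confounded [10]. For asynchronous dynamics, edges can be detected in short windows in which only two nearby nodes update [11, 12]. With synchronous updates, no such window exists.

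Starting from the identity of [1], we show that reversibility supplies an exact substitute for these windows. The contributions are as follows.

- For unknown reversible dynamics on general state spaces, adjacency is determined by the signals of the two nodes alone (Theorem 1). Under an integrability condition, two nodes are adjacent **if and only if their lag-one and lag-three joint laws differ**. The criterion also tolerates unknown sensor noise.
- We give finite-sample guarantees that do not involve the degrees, the number of hidden nodes, or the mixing time (Theorems 2 and 3). For binary nodes, hidden nodes increase the minimax sample complexity by at most a universal factor (Theorem 4).
- Unlike in the linear model, the weights are not exactly identifiable. We determine the order of the ambiguity for weak couplings (Theorems 3 and 5).

Some ingredients are classical. The pairwise form of reversible synchronous dynamics is due to Kozlov and Vasilyev [13]. Using a conditionally independent copy as a control is the principle of sibling tests [14] and knockoffs [15]; here time reversal provides the copy. Flip counts are used in [12]. Operator-norm tail bounds for Markov chains appear in [16], and bounds for reversible chains without a spectral gap appear in [17]. We prove the versions that we need.

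**Notations:** The network has $N$ nodes. The observed set is $S$, and $m=|S|\ge2$. The vector $\mathbf y$ without its $k$-th entry is $\mathbf y(-k)$. The Kullback–Leibler divergence is $\mathrm{KL}$.

## 2 Problem Formulation

Node $k$ takes values in a Polish space with a $\sigma$-finite reference measure of full support, such as a finite set, $\mathbb R^d$, or a circle. The state $\mathbf y_t$ is a Markov chain with transition density

$$p(\mathbf y_{t+1}\mid\mathbf y_t)=\prod_{k=1}^N p_k\big(y_{t+1}(k)\mid \mathbf y_t\big). \tag{1}$$

The functions $p_k$ are positive, jointly continuous, and unknown. We set $G_{ij}=1$ if $p_j(\cdot\mid\mathbf y)$ depends on $y(i)$, and $G_{ij}=0$ otherwise.

**Assumption 1.** The chain is stationary and reversible. That is, $\mathbf y_0$ has a positive continuous density $\pi$ with $\pi(\mathbf y)p(\mathbf y'\mid\mathbf y)=\pi(\mathbf y')p(\mathbf y\mid\mathbf y')$.

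For example, the rule

$$p_j(b\mid\mathbf y)\propto\exp\Big(\theta_j(b)+\sum_i\psi_{ij}(y(i),b)\Big),\qquad \psi_{ij}(a,b)=\psi_{ji}(b,a),$$

is reversible whenever the resulting symmetric density of $(\mathbf y_t,\mathbf y_{t+1})$ is normalizable. This covers the stationary version of the VAR model in [1]. It also covers symmetric kinetic Ising and Potts networks at any positive temperature, and phase networks with von Mises updates.

Our goal is to recover $G_{ij}$ for distinct $i,j\in S$ from $[\mathbf y_0]_S,\dots,[\mathbf y_{3n}]_S$. The number of hidden nodes, their state spaces, and their connections are unknown.

## 3 Main Results

We first derive the adjacency criterion. We then give two statistics for classifying node pairs, and the resulting algorithm.

### 3.1 An Exact Criterion for Adjacency

Fix $i\ne j$. Let $(a,\mathbf x)$ be the state with $a$ at node $i$ and $\mathbf x$ elsewhere. Define the log cross-ratio

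$$D_{ij}(a,a';b,b')=\log\frac{p_j(b\mid a,\mathbf x)\,p_j(b'\mid a',\mathbf x)}{p_j(b'\mid a,\mathbf x)\,p_j(b\mid a',\mathbf x)}. \tag{2}$$

Take logarithms in Assumption 1, and then the mixed difference in $y(i)$ and $y'(j)$. The left side gives (2), and the right side does not involve $\mathbf x$. Hence $D_{ij}$ does not depend on $\mathbf x$, and $D_{ij}(a,a';b,b')=D_{ji}(b,b';a,a')$.

Since the densities are normalized, $G_{ij}=0$ exactly when $D_{ij}\equiv0$. In particular, the graph is undirected. Fix reference points $a_*,b_*$ and put $\psi_{ij}(a,b)=D_{ij}(a,a_*;b,b_*)$. Then

$$\log\frac{p_j(b\mid a,\mathbf x)}{p_j(b\mid a',\mathbf x)}=\psi_{ij}(a,b)-\psi_{ij}(a',b)-s_0(a,a',\mathbf x) \tag{3}$$

for some function $s_0$. We now consider the random variables

$$a'=y_0(i),\quad b'=y_1(j),\quad a=y_2(i),\quad b=y_3(j),\qquad W=\big(\mathbf y_1(-j),\mathbf y_2(-i)\big).$$

Every other node moves at every step. Nevertheless, these four samples behave as if nodes $i$ and $j$ updated alternately in a frozen environment.

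**Proposition 1.** Let $\nu$ be the conditional density of $(a,b')$ given $W$. Its log cross-ratio is $D_{ij}$, and the conditional density of $(a',b',a,b)$ given $W$ is

$$\nu(a'\mid b')\,\nu(a,b')\,\nu(b\mid a). \tag{4}$$

*Proof.* The density of $(\mathbf y_1,\mathbf y_2)$ equals both $\pi(\mathbf y_1)p(\mathbf y_2\mid\mathbf y_1)$ and $\pi(\mathbf y_2)p(\mathbf y_1\mid\mathbf y_2)$. By (1), the first form gives $\nu(\cdot\mid b')=p_i(\cdot\mid\mathbf y_1)$. The second gives $\nu(\cdot\mid a)=p_j(\cdot\mid\mathbf y_2)$, and hence the cross-ratio.

Given $(\mathbf y_1,\mathbf y_2)$, the states $\mathbf y_0$ and $\mathbf y_3$ are independent. Their densities are $p(\cdot\mid\mathbf y_1)$, by reversibility, and $p(\cdot\mid\mathbf y_2)$. This proves (4). ∎

**Remark 1.** Given $\mathbf y_1$, the past value $a'$ is an independent copy of the future value $a$. Both receive the same hidden input, but only $a$ enters the update that produces $b$. In the VAR model this gives $\mathbb E[(a-a')b]=\mu^2A_{ij}$, the stationary form of the identity in [1].

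Let $P_1^{ij}$ be the law of $(a,b)$ and $P_3^{ij}$ the law of $(a',b)$. These are the lag-one and lag-three laws of the pair.

**Theorem 1.** Under Assumption 1, the following are equivalent:

1. $G_{ij}=0$;
2. $(a',a,b)$ and $(a,a',b)$ have the same law.

If $\psi_{ij}$ is integrable under $P_1^{ij}$, as it is for finite alphabets and the VAR model, they are also equivalent to:

3. $P_1^{ij}=P_3^{ij}$.

Suppose instead that each sample of node $k$ is read independently through an unknown Markov kernel $\mathcal K_k$ that maps distinct laws to distinct laws. Then the same equivalences hold for the laws of the readings.

*Proof.* Condition on $(W,b')$. By Proposition 1, $a$ and $a'$ are i.i.d. with a positive density. Given these, $b$ has density $f_a=p_j(\cdot\mid a,\mathbf y_2(-i))$. If $G_{ij}=0$, then $f_a$ does not depend on $a$. This gives statement 2, which implies statement 3.

Now let $G_{ij}=1$, and put $s=\psi_{ij}(a,b)-\psi_{ij}(a',b)$. Let $\phi$ be odd and strictly increasing, with $\phi(s)$ integrable. Symmetrizing in $(a,a')$ and using $\int(f_a-f_{a'})=0$, we obtain

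$$\mathbb E[\phi(s)\mid W,b']=\frac12\,\mathbb E\Big[\int\big(\phi(s)-\phi(s_0)\big)\big(f_a(b)-f_{a'}(b)\big)\,db\ \Big|\ W,b'\Big]. \tag{5}$$

By (3), $f_a/f_{a'}=e^{s-s_0}$, so the integrand is nonnegative. The integral is positive whenever $s$ is nonconstant in $b$. This holds on a nonempty open set of pairs $(a,a')$, since $D_{ij}\not\equiv0$. Thus $\mathbb E\,\phi(s)>0$.

Statement 2 would give $\mathbb E\tanh s=0$. Statement 3 and the integrability condition would make $s$ integrable with $\mathbb E s=0$. Both therefore fail.

Finally, $\mathcal K_k$ is injective on finite signed measures. Indeed, a measure in its null space has total mass zero, so it is a multiple of a difference of two laws. Tensor products of such kernels are injective: test against product functions and remove one kernel at a time. Hence each equality of laws holds for the readings exactly when it holds for the signals. ∎

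The last statement covers additive Gaussian noise of unknown variance, and binary readings flipped with any unknown probability other than $1/2$.

**Remark 2.** Small violations of reversibility create only small false signals. For any stationary chain of the form (1), let $\sigma$ be the divergence of the law of $(\mathbf y_0,\mathbf y_1)$ from that of $(\mathbf y_1,\mathbf y_0)$. This is the entropy production rate. Then

$$\sum_i\ \max_{j:\,G_{ij}=0}\mathrm{KL}\big(P_3^{ij}\,\|\,P_1^{ij}\big)\le\sigma,$$

with an empty maximum read as zero. Indeed, if $G_{ij}=0$, then $b$ is independent of $(a',a)$ given $\mathbf y_1$. The $i$-th term is therefore at most $\mathbb E\,\mathrm{KL}(\mathrm{law}(y_0(i)\mid\mathbf y_1)\,\|\,p_i(\cdot\mid\mathbf y_1))$. Divergence from a product measure is superadditive, so these quantities sum to at most $\sigma$.

### 3.2 Node Pair Classification

For $0\le l<n$, let $(a'_l,b'_l,a_l,b_l)$ be the four samples above, shifted by $3l$ time steps. Let $\widehat P_1^{ij}$ and $\widehat P_3^{ij}$ be the empirical laws of $(a_l,b_l)$ and $(a'_l,b_l)$.

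**Theorem 2.** Under Assumption 1, suppose that each $k\in S$ has at most $q$ states and $p_k\ge\epsilon$. Suppose also that $\max|D_{ij}|\ge\Delta$ for every edge within $S$. If

$$n\ge 256\,\epsilon^{-6}\Delta^{-2}\big(q^2+\log(m^2/\delta)\big),$$

then, with probability at least $1-\delta$, for all $i<j$ in $S$,

$$G_{ij}=1\iff\|\widehat P_1^{ij}-\widehat P_3^{ij}\|_1>\epsilon^3\Delta/4 .$$

*Proof.* See Section 6.2. ∎

The empirical laws need not be close to $P_1^{ij}$ and $P_3^{ij}$, because the chain may remain in one metastable phase throughout. The proof controls their difference directly.

For binary nodes we obtain a sharp result. Suppose that the observed nodes take values $\pm1$, while the hidden nodes remain arbitrary. Write

$$p_k(b\mid\mathbf y)=\frac{e^{bh_k(\mathbf y)}}{2\cosh h_k(\mathbf y)},\qquad J_{ij}=\tfrac14D_{ij}(1,-1;1,-1).$$

Thus $h_j(\mathbf y)$ is $J_{ij}y(i)$ plus a term free of $y(i)$. The variable $Z=(a-a')(b-b')/4$ equals $1$ when both nodes flip in the same direction, $-1$ when they flip in opposite directions, and $0$ otherwise.

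**Proposition 2.** Let $F_\pm=P(Z=\pm1\mid W)$ and $J=J_{ij}$. Then

$$\frac{e^{2J}}{\cosh 2J}\le\frac{F_+}{F_-}\le e^{2J}\cosh2J .$$

*Proof.* The $2\times2$ table $\nu$ has odds ratio $\theta=e^{4J}$. Let $c$ be the product of its four entries divided by the product of its four marginals. By (4), the conditional probability that both nodes flip and $(a,b')=(s,s')$ is

$$\frac{\nu(-s,s')\nu(s,s')\nu(s,-s')}{\nu(\cdot,s')\,\nu(s,\cdot)}=c\,\frac{\nu(-s,\cdot)\,\nu(\cdot,-s')}{\nu(-s,-s')}=c\big[1+(\theta^{-ss'}-1)\nu(s,s')\big].$$

On this event, $Z=-ss'$. With $\chi=\nu(1,-1)+\nu(-1,1)$, we get

$$F_+=c\,[2+(\theta-1)\chi],\qquad F_-=c\,[2+(\theta^{-1}-1)(1-\chi)]. \tag{6}$$

The ratio of the two brackets lies between its values at $\chi=0$ and $\chi=1$. These are $2\theta/(1+\theta)$ and $(1+\theta)/2$. ∎

Let $M_\pm$ count the windows with $Z_l=\pm1$. We propose the estimator

$$\widehat J_{ij}=\frac12\log\frac{M_+}{M_-}, \tag{7}$$

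with $\widehat J_{ij}=0$ if either count vanishes.

**Theorem 3.** Under Assumption 1, let the observed nodes be binary, and fix $0<\eta\le1$.

(a) For each pair and each $L>0$, with probability at least $1-2e^{-L}$,

$$|\widehat J_{ij}-J_{ij}|\le\tfrac12\log\cosh 2J_{ij}+\eta+\frac{32L}{\eta\min(M_+,M_-)} .$$

(b) Suppose that $|h_k|\le\lambda$ for $k\in S$ and $n\ge1024\,e^{4\lambda}\eta^{-2}\log(2m^2/\delta)$. With probability at least $1-\delta$, for all $i<j$ in $S$,

$$|\widehat J_{ij}-J_{ij}|\le\tfrac12\log\cosh 2J_{ij}+2\eta\le J_{ij}^2+2\eta .$$

(c) Suppose also that every nonzero coupling between observed nodes has magnitude at least $\beta\in(0,1]$, and take $\eta=\beta/12$. On the event in (b), the rule $|\widehat J_{ij}|>\beta/6$ recovers the observed graph, and $\widehat J_{ij}$ has the correct sign on every edge.

*Proof.* See Section 6.3. ∎

Part (a) requires no bound on the fields, so it also applies to densely coupled spin glasses. Table 1 compares these results with earlier ones.

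**Table 1: Comparison of guarantees under partial observability**

| Method | Dynamics | Hidden network | Guarantee |
|---|---|---|---|
| Granger, one-lag, residual [3] | linear, symmetric | Erdős–Rényi | graph, as $N\to\infty$ |
| Moment differences [1, 6] | linear, symmetric | arbitrary | graph and weights |
| Generalized Granger [7] | nonlinear | simulated | numerical evidence |
| Mean field, message passing [8, 9] | kinetic Ising | explicitly modeled | approximate |
| **Proposed** | reversible, unknown | arbitrary | graph; binary weights to within $J^2$ |

### 3.3 Proposed Method

**Algorithm 1: Lag comparison**

**Input:** $[\mathbf y_0]_S,\dots,[\mathbf y_{3n}]_S$, and either $\beta$ or $(\epsilon,\Delta)$.
**Output:** Estimated adjacency matrix $\widehat{\mathbf G}_S$.

For each pair $i<j$ in $S$:

1. Form the windows $(a'_l,b'_l,a_l,b_l)$ for $0\le l<n$.
2. For binary nodes, compute (7) and declare an edge if $|\widehat J_{ij}|>\beta/6$.
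3. Otherwise, declare an edge if $\|\widehat P_1^{ij}-\widehat P_3^{ij}\|_1>\epsilon^3\Delta/4$.

The running time is $O(m^2(n+q^2))$, independently of $N$.

## 4 Performance Limits

We now compare Theorem 3 with all other estimators. The first bound holds even when no node is hidden.

**Theorem 4.** Let $0<\beta\le\min(1,\lambda)$ and $0<\delta\le1/4$. Consider the fully observed binary networks on $m$ nodes that satisfy Assumption 1, with $|h_k|\le\lambda$ and nonzero couplings of magnitude at least $\beta$. Any method that recovers each of their graphs with probability at least $1-\delta$ needs at least

$$c_0\,e^{4\lambda}\beta^{-2}\log(m/\delta)$$

consecutive samples, where $c_0>0$ is universal.

*Proof.* See Section 6.4. ∎

In this range, the minimax sample complexity is therefore $\Theta(e^{4\lambda}\beta^{-2}\log(m/\delta))$, with or without hidden nodes. For the weights, hidden nodes do have a cost.

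**Theorem 5.** There are $c_1,z_0>0$ with the following property. For every $0<z<z_0$, there are two four-node networks satisfying Assumption 1 such that:

- the observed nodes $1$ and $2$ are binary, with $|h_1|,|h_2|\le3$;
- the entire observed process has the same law in both networks;
- their couplings $J_{12}$ and $J'_{12}$ lie in $[z/2,2z]$, and $|J_{12}-J'_{12}|\ge c_1z^2$.

*Proof.* See Section 6.5. ∎

Thus the term $J_{ij}^2$ in Theorem 3 has the optimal order as $J_{ij}\to0$.

## 5 Conclusion

Comparing lags one and three removes the effect of hidden nodes throughout the class of reversible synchronous networks. The observed graph is identifiable, and for binary nodes it can be learned at the fully observed minimax rate. Weak couplings are identifiable up to a second-order error, which is unavoidable in general.

Two questions remain open. The hidden nodes in Theorem 5 have sixteen states, and we do not know whether binary hidden nodes give the same ambiguity. We also do not know whether the trajectory length can be independent of $N$ from an arbitrary initial state. Remark 3 gives a bound linear in $N$.

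## 6 Supplementary Material

**Notations:** The norm of $L^2(\pi)$ is $\|\cdot\|$, and $\mathbb E_W$ is expectation given $W$. For a function $Y$ of $(\mathbf y_0,\dots,\mathbf y_3)$, its shift by $3l$ steps is $Y_l$.

### 6.1 Concentration without Mixing

**Lemma 1.** Let $Y\ge0$ be bounded. Suppose that

$$\mathbb E[u(\mathbf y_0)\,Y\,v(\mathbf y_3)]\le K\|u\|\|v\| \tag{S1}$$

for all nonnegative $u,v\in L^2(\pi)$. Then $\mathbb E\prod_{l<n}Y_l\le K^n$. Moreover, (S1) holds if $\mathbb E[Y^2\mid\mathbf y_1]\le K^2$ almost surely.

*Proof.* The operator $Tv(\mathbf y)=\mathbb E[Yv(\mathbf y_3)\mid\mathbf y_0=\mathbf y]$ preserves positivity, so (S1) gives $\|T\|\le K$. By the Markov property, $\mathbb E\prod_{l<n}Y_l=\langle1,T^n1\rangle\le K^n$.

For the second claim, $\mathbf y_0$ and $\mathbf y_3$ are independent given $\mathbf y_1$. The Cauchy–Schwarz inequality gives

$$\mathbb E[u(\mathbf y_0)Yv(\mathbf y_3)\mid\mathbf y_1]\le K\,\mathbb E[u(\mathbf y_0)^2\mid\mathbf y_1]^{1/2}\,\mathbb E[v(\mathbf y_3)^2\mid\mathbf y_1]^{1/2}.$$

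Take expectations, apply the same inequality again, and use stationarity. ∎

**Remark 3.** If the initial law is at most $e^\Lambda\pi$, every failure probability increases by at most a factor $e^\Lambda$. Theorems 2 and 3(b) then hold with $\Lambda$ added to the logarithm. If all $N$ nodes have finite alphabets and $p_k\ge\epsilon$, then $\pi\ge\epsilon^N$. In that case $\Lambda=N\log(1/\epsilon)$ covers every initial state.

### 6.2 Proof of Theorem 2

For a function $\phi$ with $|\phi|\le1$, put $X=\phi(a,b)-\phi(a',b)$ and $\bar X=n^{-1}\sum_lX_l$. Suppose that $\mathbb E[X\mid\mathbf y_1]\le x_0$ almost surely. Since $|X|\le2$, Hoeffding's lemma gives $\mathbb E[e^{2\gamma(X-x_0)}\mid\mathbf y_1]\le e^{8\gamma^2}$ for $\gamma>0$. Lemma 1 with $Y=e^{\gamma(X-x_0)}$ and $\gamma=x/8$ yields

$$P(\bar X\ge x_0+x)\le e^{-nx^2/16}. \tag{S2}$$

The analogous lower-tail bound follows by changing signs. Set $x=\epsilon^3\Delta/4$. The statistic $\|\widehat P_1^{ij}-\widehat P_3^{ij}\|_1$ is the maximum of $\bar X$ over $\phi$, and it is attained at a $\pm1$-valued function.

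If $G_{ij}=0$, then $\mathbb E[X\mid\mathbf y_1]=0$ for every $\phi$. The statistic thus exceeds $x$ with probability at most $2^{q^2}e^{-nx^2/16}$.

If $G_{ij}=1$, put $d=\max|D_{ij}|$ and $\phi=\psi_{ij}/d$. By (3) and (5),

$$\mathbb E[X\mid W,b']=\frac1{2d}\sum_{a,a'}p_i(a\mid\mathbf y_1)p_i(a'\mid\mathbf y_1)\sum_b\big(f_a(b)-f_{a'}(b)\big)\log\frac{f_a(b)}{f_{a'}(b)} .$$

Each inner term is at least $\epsilon\log^2(f_a(b)/f_{a'}(b))$. For some pair $(a,a')$, two of these logarithms differ by $d$, so the inner sum is at least $\epsilon d^2/2$. Counting this pair in both orders gives $\mathbb E[X\mid\mathbf y_1]\ge\epsilon^3d/2\ge2x$. Hence the statistic is at most $x$ with probability at most $e^{-nx^2/16}$.

A union bound over the node pairs completes the proof. ∎

### 6.3 Proof of Theorem 3

**Part (a).** We use the notation of Proposition 2, and put $\rho=2\theta/(1+\theta)<2$. By (6),

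$$F_+\ge\rho F_-,\qquad \rho F_-\le c\rho\max(2,1+\theta^{-1})\le4c. \tag{S3}$$

The function $xx'/(x+x')$ increases in each positive argument, and $\nu(1,\cdot)+\nu(-1,\cdot)=1$. Hence

$$\nu(1,\cdot)\nu(-1,\cdot)\ge\frac{\nu(1,-s)\nu(-1,-s)}{\nu(\cdot,-s)}.$$

By the definition of $c$, it follows that

$$c\le\frac{\nu(1,s)\nu(-1,s)}{\nu(\cdot,s)}\le\min\{\nu(1,s),\nu(-1,s)\}. \tag{S4}$$

The same holds with rows and columns exchanged.

Let $\gamma=\eta/64$ and

$$Y=1-\gamma(1+\eta)\mathbf 1\{Z=1\}+\gamma\rho\,\mathbf 1\{Z=-1\}.$$

We claim that (S1) holds with $K=1$. Take nonnegative $u,v$ of norm one, and set

$$U=\mathbb E[u(\mathbf y_0)\mid\mathbf y_1,a'],\qquad V=\mathbb E[v(\mathbf y_3)\mid\mathbf y_2,b].$$

Conditioning on $(\mathbf y_1,\mathbf y_2,a',b)$ gives $\mathbb E[uYv]=\mathbb E[UYV]$. Also, $\mathbb EU^2\le1$ and $\mathbb EV^2\le1$.

Fix $W$. Then $U=U(a',b')$ and $V=V(a,b)$ take eight values in total. Let $w_+$ be the largest and $w_-\ge0$ the smallest. Put $\bar U(b')=\mathbb E_W[U\mid b']$ and $\bar V(a)=\mathbb E_W[V\mid a]$.

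By (4), the variables $U-\bar U$, $\bar U-\bar V$, and $\bar V-V$ are orthogonal. Computing their second moments and using (S4), we find that $\mathcal E=\mathbb E_W(U-V)^2$ satisfies

$$\frac{\mathcal E}{c}\ge\sum_{b'}\big(U(1,b')-U(-1,b')\big)^2+\sum_{a,b'}\big(\bar U(b')-\bar V(a)\big)^2+\sum_a\big(V(a,1)-V(a,-1)\big)^2 .$$

The distance between any two of the eight values is at most the sum of four distinct absolute differences from the right side. Therefore

$$(w_+-w_-)^2\le4\mathcal E/c. \tag{S5}$$

Using (S3), (S5), and $w_+^2\le(1+\eta)w_-^2+(2/\eta)(w_+-w_-)^2$, we obtain

$$\begin{aligned}\mathbb E_W[U(Y-1)V]&\le\gamma\rho F_-w_+^2-\gamma(1+\eta)F_+w_-^2\\&\le\gamma\rho F_-\big(w_+^2-(1+\eta)w_-^2\big)\\&\le\gamma\cdot4c\cdot\frac2\eta\cdot\frac{4\mathcal E}{c}=\frac{\mathcal E}2 .\end{aligned}$$

Thus $\mathbb E_W[UYV]\le\frac12\mathbb E_W[U^2+V^2]$. Averaging over $W$ proves the claim.

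By Lemma 1 and Markov's inequality, with probability at least $1-e^{-L}$,

$$M_-\log(1+\gamma\rho)+M_+\log\big(1-\gamma(1+\eta)\big)\le L .$$

Since $\log(1+x)\ge x/(1+x)$ for $x>-1$, this implies

$$\rho M_-\le\frac{1+2\gamma}{1-2\gamma}\Big((1+\eta)M_++\frac L\gamma\Big).$$

The prefactor is at most $e^\eta$. When both counts are positive, taking logarithms gives

$$\widehat J_{ij}\ge\tfrac12\log\rho-\eta-\frac{32L}{\eta M_+},\qquad \tfrac12\log\rho=J-\tfrac12\log\cosh2J .$$

Exchanging the two labels of node $j$ replaces $J$ by $-J$ and swaps the counts. This gives the upper bound. If a count vanishes, the stated bound is infinite.

**Part (b).** Given $\mathbf y_1$, each event $Z=\pm1$ prescribes the values of $a$, $a'=-a$, and $b$. Its conditional probability is at least

$$\frac{1}{4\cosh^2\lambda}\cdot\frac1{1+e^{2\lambda}}\ge p_0:=\frac{e^{-4\lambda}}8 .$$

Lemma 1 with $Y=2^{-\mathbf 1\{Z=\pm1\}}$ gives $\mathbb E\,2^{-M_\pm}\le e^{-3np_0/8}$. Hence $P(M_\pm\le np_0/4)\le e^{-np_0/5}$.

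Take $L=\log(2m^2/\delta)$. Then $np_0/4\ge32L/\eta^2$ and $e^{-np_0/5}\le e^{-L}$. Together with (a), each pair fails with probability at most $4e^{-L}$. A union bound proves the first inequality. The second follows from $\log\cosh x\le x^2/2$.

**Part (c).** The function $\varphi(J)=J-\frac12\log\cosh2J$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(1)>1/3$. Thus $\varphi(\beta)>\beta/3$. On an edge, $\operatorname{sign}(J_{ij})\widehat J_{ij}\ge\varphi(\beta)-\beta/6>\beta/6$. On a non-edge, $|\widehat J_{ij}|\le\beta/6$. ∎

### 6.4 Proof of Theorem 4

Choose $K=\lfloor m/2\rfloor$ disjoint node pairs. In model $0$, every field equals $\lambda$. In model $k\ge1$, the $k$-th pair $(i,j)$ instead has

$$h_i=\lambda-\beta+\beta y(j),\qquad h_j=\lambda-\beta+\beta y(i).$$

The update law of $i$ differs from that in model $0$ only when $y(j)=-1$. Under model $k$, this event has probability at most $e^{4-2\lambda}$. On it, the divergence between the update laws is at most

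$$\tfrac12(2\beta)^2\max_{\lambda-2\beta\le h\le\lambda}\operatorname{sech}^2h\le8\beta^2e^{4-2\lambda}.$$

Each transition therefore contributes at most $16e^8\beta^2e^{-4\lambda}$ to the divergence. The initial state obeys the same bound by data processing, because model $0$ becomes stationary after one step from any start. For the laws $P_k$ of $T$ samples, we obtain

$$\mathrm{KL}(P_k\|P_0)\le16e^8\,T\beta^2e^{-4\lambda}. \tag{S6}$$

Under $P_0$, the method outputs the graph of some model $k\ge1$ with probability at most $\delta/K$. Under that $P_k$, it outputs this graph with probability at least $1-\delta$. Since $K/\delta\ge4$, data processing gives

$$\mathrm{KL}(P_k\|P_0)\ge\tfrac34\log(K/\delta)-\log2\ge\tfrac14\log(K/\delta)\ge\tfrac18\log(m/\delta).$$

Combining this with (S6) proves the theorem. ∎

### 6.5 Proof of Theorem 5

We use hidden nodes whose mutual interaction has rank two. The observed law then depends on finitely many moments. We deform these moments by a parameter $\tau$, so that the observed law is even in $\tau$ while the coupling is not. In this subsection, $a,a',b,r,r'$ are indices in $\{\pm1\}$.

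**Step 1: The networks.** Let $\Omega=\{\pm1,\pm2\}^2$, with elements $v=(\alpha,\zeta)$. For a coupling $J$ and positive weights $\omega$ on $\Omega$, define

$$H(a,v;b,v')=\omega(v)\omega(v')\,e^{Jab+\alpha b+\alpha'a}\sum_{r}e^{r(\zeta+\zeta')}.$$

Let $(s_t,v_t)$ be the stationary chain whose consecutive states have law proportional to $H$. It is reversible because $H$ is symmetric. Its two coordinates update independently because $H$ factorizes in $b$ and $v'$.

Take two independent copies. Place the first on nodes $(1,3)$ at even times and on nodes $(2,4)$ at odd times, and place the second on the remaining nodes. The resulting network satisfies (1) and Assumption 1, with $J_{12}=J$ and $|h_1|,|h_2|\le2+|J|$. It suffices to find two choices of $(J,\omega)$ that give the same law of $(s_t)$.

**Step 2: The observed law.** Define $C_b>0$, $g_b$, and $Q_b$ by

$$\sum_v\omega(v)e^{b\alpha+r\zeta}=C_be^{rg_b}, \tag{S7}$$

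$$C_b\sum_v\omega(v)\frac{e^{(a+a')(\alpha+Jb)}\,e^{(r+r')(\zeta+g_b)}}{4\cosh(\alpha+Jb)\cosh(\zeta+g_b)}=Q_b(a,r;a',r'). \tag{S8}$$

Put $g_{ab}=g_a+g_b$ and $w(a,b,r)=e^{Jab}C_aC_be^{rg_{ab}}$. The row sum of $H$ at $(b,v)$ is $4C_b\omega(v)\cosh(\alpha+Jb)\cosh(\zeta+g_b)$. Expanding each factor $H$ over $r$ and summing out the variables $v_t$, we obtain, for $T\ge2$,

$$P(s_0,\dots,s_T)\propto\sum_{r_0,\dots,r_{T-1}}\frac{\prod_{t=1}^{T-1}Q_{s_t}(s_{t-1},r_{t-1};s_{t+1},r_t)}{\prod_{t=1}^{T-2}w(s_t,s_{t+1},r_t)}. \tag{S9}$$

Let $\bar w(a,b)=\sum_rw(a,b,r)$ and $e_{ab}(r)=re^{-rg_{ab}}$. Direct calculation gives

$$\frac{\mathbf 1\{r=r'\}}{w(a,b,r)}=\frac{1+e_{ab}(r)e_{ab}(r')}{\bar w(a,b)} .$$

Insert this identity at each denominator in (S9). It follows that the law of $(s_t)$ depends only on $\bar w$ and on the coefficients

$$\widehat Q_b(a,k;a',k')=\sum_{r,r'}Q_b(a,r;a',r')\,e_{ab}(r)^k\,e_{a'b}(r')^{k'},\qquad k,k'\in\{0,1\}. \tag{S10}$$

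Call prescribed data $(J,C_b,g_b,Q_b)$ *admissible* if $Q_b$ depends only on $(a+a',r+r')$ and has row sums $w(a,b,r)$. Data defined by (S7)–(S8) are admissible.

Conversely, weights $\omega$ produce given admissible data as soon as they solve **fourteen linear equations**. These are the four equations (S7) and, for each $b$, the five distinct equations (S8) with $(a+a')(r+r')=0$. The remaining entries of $Q_b$ are diagonal and are fixed by the row sums.

**Step 3: A base family.** We use two elementary facts.

- If a smoothly parametrized linear system has full row rank and a positive solution at one parameter value, it has a smooth positive solution nearby. One corrects the given solution with a smooth right inverse.
- Suppose that two smoothly parametrized equations coincide at $z=0$. Replace them by their half-sum and by their difference divided by $2z$. The new pair is equivalent to the old one for $z\ne0$ and extends smoothly to $z=0$. We call this *regularizing* the pair.

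Set $J=z$, $C_b=1$, and $g_b=g+\kappa zb$. Impose (S7) together with

$$\sum_v\omega(v)f(\alpha+zb)\sinh(\zeta+g_b)=0\quad(b=\pm1),\qquad f=\operatorname{sech}. \tag{S11}$$

Regularize (S11). At $(g,\kappa,z)=(0,0,0)$, a positive constant $\omega$ solves the system. The six coefficient functions there are $e^{\pm\alpha\pm\zeta}$, $f(\alpha)\sinh\zeta$, and $f'(\alpha)\sinh\zeta$.

The functions $e^x,e^{-x},f,f'$ are linearly independent on $\{\pm1,\pm2\}$, as one sees by separating even and odd parts. Hence the system has full row rank. Fix small $g,\kappa>0$. We obtain positive weights $\omega_z$, smooth in $z$ near zero.

Let $Q_b$ and $\widehat Q_b$ denote the arrays of this base family. Equation (S11) says that the block $Q_b(1,r;-1,r')$ has uniform row and column marginals.

**Step 4: The deformation.** Put $g_b^\tau=g_b+\tau/2$. Define $J^\tau$ and $C_b^\tau>0$ by

$$e^{J^\tau ab}C_a^\tau C_b^\tau\cosh(g_{ab}+\tau)=e^{zab}\cosh g_{ab}. \tag{S12}$$

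After taking logarithms, these are three independent linear equations in three unknowns. They leave $\bar w$ unchanged.

Define $Q_b^\tau$ through its coefficients (S10) in the new basis $1$, $e^\tau_{ab}(r)=re^{-r(g_{ab}+\tau)}$. Keep the base coefficients with $k=k'$, and divide those with $k\ne k'$ by $\cosh\tau$. All coefficients are then even in $\tau$.

We check admissibility. The matrix $Q_b^\tau$ is symmetric. The row-sum condition is equivalent to

$$\sum_{a'}\widehat Q^\tau_b(a,0;a',0)=\bar w(a,b),\qquad\sum_{a'}\widehat Q^\tau_b(a,1;a',0)=0,$$

and both equations are inherited from the base family.

It remains to show that the block $Q_b^\tau(1,r;-1,r')$ is symmetric in $(r,r')$. Its total mass $B$ is unchanged. Since the base marginals are uniform, its row marginal $R$ satisfies

$$\sum_rR(r)=B,\qquad\sum_rR(r)\,re^{-r(g_{1b}+\tau)}=-B\,\frac{\sinh g_{1b}}{\cosh\tau}.$$

The unique solution is $R(r)=Be^{r\tau}/(2\cosh\tau)$, which does not involve $g_{1b}$. The same calculation with $g_{-1,b}$ gives the same column marginal. A $2\times2$ matrix with equal row and column marginals is symmetric. Thus the deformed data are admissible.

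**Step 5: Realization by positive weights.** At $z=0$, we have $J^\tau=0$, and the deformed data do not depend on $b$. We may therefore regularize the five pairs of equations (S8). At $(z,\tau)=(0,0)$, the resulting fourteen equations have the positive solution $\omega_0$, by continuity along the base family.

To compute the rank there, put $x=\alpha$ and $x'=\zeta+g$. The regularized pairs consist of the coefficient functions in (S8) and their images under $\partial_x+\kappa\partial_{x'}$. We use $e^{\pm2x}/(2\cosh x)=e^{\pm x}-f(x)/2$ and $\kappa\ne0$. The fourteen rows then have the same span as

$$e^{\pm x\pm x'},\quad e^{\pm x}f(x'),\quad e^{\pm x}f'(x'),\quad f(x)e^{\pm x'},\quad f'(x)e^{\pm x'},$$

$$f(x)f(x'),\qquad f'(x)f(x')+\kappa f(x)f'(x').$$

The functions $e^x,e^{-x},f,f'$ are independent on $\{\pm1,\pm2\}$ and on its shift by the small number $g$. Hence these fourteen functions are independent on $\Omega$.

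Consequently, there is $\tau_0>0$ such that the deformed data are produced by positive weights whenever $0<z\le\tau_0$ and $|\tau|\le\tau_0$. By Step 2, the networks with $\tau=\tau_0$ and $\tau=-\tau_0$ have the same observed law.

**Step 6: The couplings differ.** Take logarithms in (S12), multiply by $ab/4$, and sum over $a$ and $b$. Since $g_{ab}=2g+\kappa z(a+b)$, Taylor expansion gives

$$J^\tau=z+\kappa^2z^2\big[\operatorname{sech}^2(2g)-\operatorname{sech}^2(2g+\tau)\big]+O(z^4).$$

Therefore

$$J^{\tau_0}-J^{-\tau_0}=\kappa^2z^2\big[\operatorname{sech}^2(2g-\tau_0)-\operatorname{sech}^2(2g+\tau_0)\big]+O(z^4).$$

The bracket is positive and does not depend on $z$. All claims of the theorem follow for sufficiently small $z$. ∎
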